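# Learning Functions of Halfspaces from Arbitrary Mixtures of Logconcave and Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm to learn any Boolean function of $k$ halfspaces in $\mathbf R^n$ when the input distribution is an unknown mixture of $m$ densities, each logconcave or, more generally, $-1/(n+1)$-concave. Such densities, for example the Cauchy density, need not have a mean. For fixed $k$ and $m$, the time and sample complexity are

$$n^{O(1)}\,\epsilon^{-1.01}\log^2\frac2\delta .$$

Nothing is assumed about the positions of the halfspaces, or about the weights, scales or separation of the components. If an $\eta$ fraction of the distribution is corrupted, in both points and labels, the error is $O(\eta)+\epsilon$. The main tool is a random-sampling procedure that reproduces any low-dimensional marginal of a mixture without learning the mixture.

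Categories and Subject Descriptors: F.2.0 [**Analysis of Algorithms and Problem Complexity**]; I.2.6 [**Artificial Intelligence**]: Learning

Additional Key Words and Phrases: PAC learning, mixture models, convex measures, projection pursuit

## 1. *Introduction*

We consider the problem of learning a concept built from a few halfspaces. Points are drawn from an unknown distribution in $\mathbf R^n$ and labeled by an unknown Boolean function of $k$ halfspaces, and we must predict the labels of new points. The best-known case is the intersection. The class also contains all small neural network classifiers: a network of any depth with $r$ ReLU or threshold units and a thresholded output computes a function of at most $2^{r+1}$ halfspaces. For arbitrary distributions, known running times are exponential in about $\sqrt n$, even for $k=2$ [Alman et al. 2026].

Efficient algorithms therefore restrict the distribution. Baum [1990] learned the intersection of two halfspaces through the origin under symmetric distributions. His method extends to centered logconcave and $s$-concave distributions [Klivans et al. 2009; Balcan and Zhang 2017]. Blum and Kannan [1997] handled any constant number of halfspaces under the uniform distribution on a ball. Vempala [2010] obtained time $(nk/\epsilon)^{O(k)}$ for any logconcave distribution, provided the concept is an intersection and every hyperplane passes through the mean. He posed the problem of going beyond logconcave distributions. Diakonikolas et al. [2026] recently removed both restrictions on the concept. Their algorithm still needs a logconcave distribution, and its time is quasi-polynomial in $1/\epsilon$.

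A logconcave distribution has one mode and exponentially decaying tails, so it cannot describe data with clusters or heavy tails. We allow both. Call a function $f\ge0$ on $\mathbf R^n$ *$-1/(n+1)$-concave* if $f^{-1/(n+1)}$ is convex, with the value $+\infty$ allowed [Borell 1975]. This includes all logconcave densities, the multivariate Cauchy density, and the Student densities with at least one degree of freedom. For any mixture of a constant number of such densities, our algorithm (Section 2) has the following properties:

—It learns any function of a constant number of halfspaces, in time polynomial in $n$ and almost linear in $1/\epsilon$.

—The components can overlap, and their weights and scales can differ by arbitrary factors.

—It tolerates corrupted points and labels, at the cost of a constant factor in the error.

We know of no earlier polynomial bound even for the intersection of two halfspaces under a mixture of two logconcave densities, without noise.

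For a Gaussian mixture, one could begin by learning the density. That is impossible here, since even one convex body cannot be learned from polynomially many points [Goyal and Rademacher 2009]. A mixture also need not have good isoperimetry, and there may be no affine transformation that makes all its components well conditioned.

The class is, however, closed under restriction to polyhedra. Thus it suffices to learn to *constant* accuracy using a constant number of hyperplane cuts, and then recurse in each piece. We do not try to recover the true normals. Instead we find other vectors along which the labeled data have nearly the same joint distribution. If all components have comparable scales, these vectors classify about as well as the true normals. If not, the same procedure finds a direction in which some component is thin. We then cut space into four pieces, each of which nearly misses a component.

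Here is the main theorem. A *linear decision tree* is a binary tree that tests membership in a halfspace at each internal node.

**THEOREM 1.** *Fix $k,m,R\ge1$ and $0<\zeta<1$. There are a constant $C$ and an algorithm with the following guarantee. Let $f$ be a density on $\mathbf R^n$, $n\ge2$, with*

$$f_1+\dots+f_m\le f\le R\,(f_1+\dots+f_m),$$

*where each $f_i$ is $-1/(n+1)$-concave. Let $F$ be the distribution of a point drawn from $f$ and labeled by a Boolean function of $k$ halfspaces. Suppose examples come from any distribution $D$ within total variation distance $\eta$ of $F$, with $\eta$ unknown. Then, for any $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, the algorithm outputs a linear decision tree with at most $C\epsilon^{-\zeta}$ leaves and error at most $C\eta+\epsilon$ on $D$. Its time and sample complexity are at most*

$$n^C\epsilon^{-1-\zeta}\log^2(2/\delta).$$

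The procedure that reproduces marginals does not need convexity, and we state its guarantee separately. We write $\mu\otimes y$ for the distribution $\mu$ with the fixed label $y\in\{+,-\}$. We call $\mu$ *$K$-regular* if its mean has length at most $K$ and $\mathsf{Var}_\mu h\le K^2\,\mathsf E_\mu|\nabla h|^2$ for all smooth $h$.

**THEOREM 2.** *Fix $M,l,K\ge1$ and $p,\alpha\in(0,1)$. There are a constant $B$ and an algorithm, running in time $n^B$, with the following guarantee. Let $F=\sum_{i=1}^Mp_i\,\mu_i\otimes y_i$, where each $p_i\ge p$ and each $\mu_i$ is $K$-regular. The algorithm is given samples from a distribution $D$ within total variation distance $p\alpha/100$ of $F$. For every $l\times n$ matrix $W$ with unit rows, with probability at least $n^{-B}$, it outputs a matrix $W'$ with row lengths in $[1/2,2]$ such that*

$$|\mathsf E_F\,\phi(W'x,y)-\mathsf E_F\,\phi(Wx,y)|\le\alpha$$

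*for all $\phi:\mathbf R^l\times\{+,-\}\to[0,1]$ that are $(1/\alpha)$-Lipschitz in the first argument.*

The algorithm is not told $W$. Repeating it gives a list of polynomial size that approximates every $l$-dimensional marginal of the mixture.

The constant $C$ is very large, and we do not improve Vempala's exponent in his setting. Some growth of the exponent is unavoidable for statistical query algorithms, already for labeled Gaussian mixtures [Diakonikolas et al. 2017; Bubeck et al. 2019]. For one logconcave distribution with noise only in the labels, Diakonikolas et al. [2026] obtain a factor $1+c$ in place of our $C$, and they treat more general concepts.

Their paper is the closest to ours. It also partitions space into convex regions and analyzes moment tensors using isoperimetry. We borrow several other ideas:

—the analysis of top-down tree growing [Kearns and Mansour 1999];

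—contracting a tensor with an unusually well-aligned Gaussian vector [Ma et al. 2016; Schramm and Steurer 2017], a counterpart of Vempala's sampling of nearly orthogonal vectors;

—applying a Poincaré inequality one degree at a time [Kothari et al. 2018; Li and Liu 2022; Balasubramanian and Kasiviswanathan 2026];

—moment matching [Kane et al. 2013] and outlier filtering [Diakonikolas et al. 2016].

### 1.1. Preliminaries

We count operations on real numbers, and we allow exact eigenvector computations and Gaussian sampling. Our convex programs have polynomially bounded data and are solved approximately by the Ellipsoid algorithm [Grötschel et al. 1988]. Distances between distributions are in total variation. A *constant* does not depend on $n,\epsilon,\delta$ or the input distribution.

To *guess* an object is to pick it uniformly from a set of size $n^{O(1)}$. A constant number of guesses are all correct with probability $n^{-O(1)}$. A procedure that exceeds its time bound is stopped and returns an arbitrary answer.

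A distribution is *$R$-logconcave* if its density lies between $g$ and $Rg$ for some logconcave function $g$. This property is preserved by invertible linear maps and by conditioning on convex sets. Write $\|u\|_\mu=(\mathsf E_\mu(u\cdot x)^2)^{1/2}$. We rely on the recent proof of the Kannan–Lovász–Simonovits conjecture.

**THEOREM 3** [Bizeul et al. 2026, Theorem 1.1]. *There is an absolute constant $C$ such that $\mathsf{Var}_\mu h\le C\|\mathsf{Cov}(\mu)\|\,\mathsf E_\mu|\nabla h|^2$ for every logconcave $\mu$ and locally Lipschitz $h$.*

**LEMMA 1.** *There is a constant $C_1=C_1(R)\ge1$ such that the following hold for every $R$-logconcave $\mu$.*

(a) *$\mu(|u\cdot x|\le t)\le C_1t/\|u\|_\mu$ for all $u\ne0$ and $t>0$.*

(b) *If $\|u\|_\mu\le K$ for all unit $u$, then $\mathsf{Var}_\mu h\le C_1K^2\,\mathsf E_\mu|\nabla h|^2$. Moreover, a 1-Lipschitz function deviates from its mean by $t$ or more with probability at most $C_1e^{-t/(C_1K)}$.*

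PROOF. For $R=1$, part (a) is the degree-one case of the inequality of Carbery and Wright [2001], and the variance bound is Theorem 3. Changing the density by a factor of at most $R$ changes probabilities, second moments and variances by a factor of at most $R$. The tail bound follows from the variance bound [Gromov and Milman 1983]. □

We use two known algorithms. For $x\ne0$, let $\tilde x=\sqrt n\,x/|x|$.

**THEOREM 4** [Diakonikolas et al. 2023]. *Given a multiset of nonzero points in $\mathbf R^n$, a randomized strongly polynomial algorithm finds, with high probability, one of the following: a proper linear subspace containing at least a $1/n$ fraction of the points, or an invertible linear map after which the average of $\tilde x\tilde x^T$ has all its eigenvalues in $[3/4,5/4]$.*

**THEOREM 5** [Charikar et al. 2017]. *Suppose a distribution has a mixture component of weight at least $\beta$ and covariance at most $\sigma^2I$, and is otherwise arbitrary. Given $\beta$, $\sigma$ and samples, a polynomial-time algorithm outputs $O(1/\beta)$ vectors such that, with probability at least $1/2$, one of them is within $O(\sigma/\beta)$ of the mean of that component.*

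*Tensors.* For a symmetric tensor $T$ of order $j$, let $T[v]$ be its contraction with $v$ in one index, and let $T(v)=\langle T,v^{\otimes j}\rangle$. We write $\|T\|_F$ for the Frobenius norm. We write $\|T\|$ for the largest operator norm among the *unfoldings* of $T$ as an $n^a\times n^{j-a}$ matrix, $1\le a<j$; for $j=1$ it is the length. Then

$$\|T\|\le\|T\|_F,\qquad \|T[v]\|_F\le\|T\|\,|v|,\qquad |T(v)|\le\|T\|\,|v|^j .$$

*Passing to cones.* A *separable $M$-mixture* is a labeled distribution $F=\sum_ip_i\,\mu_i\otimes y_i$ with at most $M$ components, each $R$-logconcave, in which any two components with different labels are separated by a hyperplane through the origin. Let $\bar F$ be the joint distribution of the label and the ray through $x$.

**LEMMA 2.** *Identify $x\in\mathbf R^n$ with the ray through $(1,x)$. The uncorrupted distribution of Theorem 1 is then $\bar F$ for a separable $2^km$-mixture $F$ in $\mathbf R^{n+1}$.*

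PROOF. Write $f=\varrho\sum_if_i$ with $1\le\varrho\le R$, and let $V_i=f_i^{-1/(n+1)}$. For $t>0$ define

$$g_i(t,z)=\varrho(z/t)\,e^{-tV_i(z/t)}/n!.$$

The function $tV_i(z/t)$ is convex, so $g_i$ is $R$-logconcave after normalization. Under $g_i$, the density of $x=z/t$ is

$$\varrho(x)\int_0^\infty\frac{t^ne^{-tV_i(x)}}{n!}\,dt=\varrho(x)f_i(x).$$

A halfspace $w\cdot x\ge b$ becomes $w\cdot z-bt\ge0$. Divide each $g_i$ among the at most $2^k$ cones cut out by these halfspaces. The label is constant on each cone, and any two cones are separated by one of the hyperplanes. □

From now on we write $n$ for the new dimension, and all tests in our trees are halfspaces through the origin.

## 2. *The Algorithm*

The constants $\rho,\tau,\varsigma$ and the parameters $h,q$ are chosen in the analysis.

> **Learn**
>
> Start with one node, the whole space. At each node $Q$:
>
> 1. **Estimate** the probabilities of a positive and of a negative example in $Q$.
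> 2. **Stop** if $Q$ has depth $h$ or either estimate is at most $3q$. Give $Q$ the label with the larger estimate.
> 3. **Balance.** Otherwise, use rejection sampling to obtain examples from $Q$ with both labels equally likely.
> 4. **Refine.** Run Split$(2^km,\rho)$ repeatedly on these examples and keep the tree with the least error on a fresh sample. Its leaves, intersected with $Q$, are the children of $Q$.

> **Split$(M,\rho)$**
>
> 1. If $M=1$, guess a label and return it.
> 2. **Drop a component.** Guess whether some component has small weight. If so, return Split$(M-1,\rho/4)$.
> 3. **Scale.** Apply the linear map of Lemma 7. Guess which of the next two steps to perform.
> 4. **Separate components.** Sample a vector by Lemma 6 and normalize it to a unit vector $u$. Draw $g\sim N(0,I/n)$, guess $r\in\{1,\dots,M\}$, and set $t=\tau^{2r-1}\varsigma$. Cut along the two hyperplanes $(u\pm tg)\cdot x=0$, and run Split$(M-1,\rho/4)$ in each of the four cones.
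> 5. **Separate labels.** Sample an $M^2\times n$ matrix $W'$ by Lemma 6. Guess a Boolean function $G$ and return $G(\operatorname{sign}W'x)$.

Split always returns a tree with at most $S_M=4^M2^{M^2}$ leaves. This bound does not depend on $\rho$, which is why the final complexity is almost linear in $1/\epsilon$.

## 3. *Analysis*

We first show how to match the values of a few tensors at an unknown vector, and deduce Theorem 2. We then analyze the scaling step, Split and Learn, in that order.

### 3.1. Matching the Values of Tensors

**LEMMA 3.** *Let $S$ be a symmetric tensor of order $j$ such that either $\|S\|_F\le1$, or $j\ge3$ and $\|S\|\le1$. Let $b$ be an unknown unit vector with $|S(b)|\ge c>0$. In time $n^{O(j)}$ we can sample a unit vector $u$ such that $|u\cdot b|\ge c/4$ with probability $n^{-O(j/c^2)}$.*

PROOF. Consider a matrix $Z=Z_0+E$ with $n$ rows, where

$$\|Z_0\|_F\le1,\qquad |Z_0^Tb|\ge c,\qquad \|E\|\le c/4 .$$

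Let $\sigma_i$ and $u_i$ be its singular values and left singular vectors. Then $\sum_i\sigma_i^2(u_i\cdot b)^2\ge9c^2/16$. The terms with $\sigma_i\le c/2$ contribute at most $c^2/4$. For the others, Weyl's inequality gives $\sigma_i\le2\sigma_i(Z_0)$, so the squares of these $\sigma_i$ sum to at most 4. Hence $(u_i\cdot b)^2\ge5c^2/64$ for some $i$, which we guess.

It remains to produce a positive multiple of such a matrix. If $\|S\|_F\le1$, take the $n\times n^{j-1}$ unfolding of $S$, with $E=0$.

Otherwise, draw a standard Gaussian vector $g$ and unfold $S[g]$ as an $n\times n^{j-2}$ matrix. Write $g=sb+\sum_ig_ib_i$, where the $b_i$ are an orthonormal basis of $b^\perp$. The matrix $Z_0=S[b]$ has the required properties. For $S_i=S[b_i]$, the norms of $\sum_iS_iS_i^T$ and $\sum_iS_i^TS_i$ are bounded by squared norms of unfoldings of $S$, hence by 1. The tail bound for Gaussian matrix series [Tropp 2012, Theorem 1.5] gives

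$$\mathsf P\Big(\Big\|\sum_ig_iS_i\Big\|\ge t\Big)\le(n+n^{j-2})e^{-t^2/2}\le\frac12\qquad\text{for }t=2\sqrt{j\ln n}.$$

Independently, $s\ge4t/c$ with probability $n^{-O(j/c^2)}$. When this happens and the norm above is less than $t$, the matrix $Z=S[g]/s$ has the required form. □

The lemma fails for matrices that are bounded only in operator norm, such as the identity. This matters for mixtures, whose covariances can differ in every direction. The next proof treats matrices by a separate argument.

**THEOREM 6.** *Fix $r,d\ge1$ and $\gamma\in(0,1)$. We are given $r$ symmetric tensors $T$, of orders between 1 and $d$, with $\|T\|\le1$. Let $w$ be an unknown vector with $|w|\le1$. In polynomial time we can sample a vector $w'$ such that, with probability $n^{-O(1)}$, every given tensor satisfies $|T(w')-T(w)|\le\gamma$.*

PROOF. Let $\beta=\gamma/2^{d+2}$ and $c=\beta/2^d$. Let $\tau<1$ be a small constant chosen below, and set $s=\min(c^2/4,\tau/2)$.

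We maintain a vector $v$, initially zero, and write $e=w-v$. Whenever we find a unit vector $u$ with $|u\cdot e|\ge s$, we guess the sign and replace $v$ by $v\pm su$. This reduces $|e|^2$ by at least $s^2$. So there are at most $s^{-2}$ such moves, and $|e|\le1$ and $|v|\le2$ throughout.

For a given tensor $T$ of order $j$, let $T_i$ be the tensor of order $i$ obtained by contracting $T$ with $j-i$ copies of $v$. For every $z$,

$$T(v+z)=T(v)+\sum_{i=1}^j\binom jiT_i(z).\tag{1}$$

Let $\mathcal S$ consist of all the $T_i$ except those with $i=j=2$, which are the given matrices. Each $S\in\mathcal S$ either has $\|S\|_F\le2^d$, or has order at least 3 and $\|S\|\le1$. At each step we guess which of three cases applies.

*Case 1: $|S(e)|\ge\beta$ for some $S\in\mathcal S$.* Then $|e|\ge c$. Guess $S$ and apply Lemma 3 to $2^{-d}S$ and $b=e/|e|$. This gives $u$ with $|u\cdot e|\ge c^2/4$, and we move.

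If Case 1 does not apply, guess for each given matrix $T$ a number $t_T$ within $\beta/2$ of $T(e)$. Consider

$$\mathcal K=\{X\succeq0:\ \operatorname{tr}X\le1,\ |\langle T,X\rangle-t_T|\le\beta\text{ for each given matrix }T\}.$$

This convex set contains $ee^T$. It also contains a ball of radius $\Omega(\beta/n)$ around $(1-\beta/8)ee^T+\beta I/(16n)$. Let $X^*$ be its point of least Frobenius norm. By optimality, $\langle X^*,ee^T\rangle\ge\|X^*\|_F^2$. Compute $X\in\mathcal K$ with $\|X-X^*\|_F\le\tau^2/8$.

*Case 2: $\|X\|_F\ge\tau$.* Then $e^TXe\ge(7\tau/8)^2-\tau^2/8\ge\tau^2/4$. Since $\operatorname{tr}X\le1$, some vector $u$ in an orthonormal eigenbasis of $X$ has $|u\cdot e|\ge\tau/2$. We guess it and move.

*Case 3: $\|X\|_F<\tau$.* Draw $g\sim N(0,X)$ and output $w'=v+g$.

For a given matrix $T$, the variable $T(g)$ has mean $\langle T,X\rangle$ and variance $2\operatorname{tr}(TXTX)\le2\tau^2$.

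Now let $S\in\mathcal S$ have order $i$. By Wick's formula, $\mathsf E\,S(g)^2$ is a sum of at most $(2d)^d$ terms of the form $\langle S_a,X^{\otimes(i-2a)}S_a\rangle$, where $S_a$ is $S$ contracted with $a$ copies of $X$. We bound each term.

—If $\|S\|_F\le2^d$, the term is at most $4^d\tau^i$.

—If $i\ge3$, $\|S\|\le1$ and $a\ge1$, the $n^2\times n^{i-2}$ unfolding gives $\|S_a\|_F\le\tau$. The term is at most $\tau^2$.

—If $i\ge3$, $\|S\|\le1$ and $a=0$, let $U$ be the $n\times n^{i-1}$ unfolding. The term is at most $\tau^{i-1}\operatorname{tr}(XUU^T)\le\tau^2$.

Thus $\mathsf E\,S(g)^2\le(8d)^d\tau$. Choose $\tau$ so small that, by Chebyshev's inequality, with probability at least $1/2$ we have $|S(g)|\le\beta$ for all $S\in\mathcal S$ and $|T(g)-\langle T,X\rangle|\le\beta$ for all given matrices. Comparing (1) at $z=g$ and $z=e$ gives

$$|T(w')-T(w)|\le3\beta+2^{d+1}\beta\le\gamma .$$

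There are a constant number of steps, and each succeeds with probability $n^{-O(1)}$. □

### 3.2. Matching the Marginals

The moment tensors of a mixture have large unfoldings, so Theorem 6 does not apply to them directly. We will express the moments as polynomials in tensors to which it does apply. All power series below are formal and are truncated after degree $d$.

Given symmetric tensors $\lambda_j$ of orders $j=1,\dots,d$, let $\Lambda(\theta)=\sum_j\lambda_j(\theta)$. Define symmetric tensors $A_j(x)$, the *Appell polynomials* of $\Lambda$, by

$$e^{\theta\cdot x-\Lambda(\theta)}=\sum_{j\ge0}\langle A_j(x),\theta^{\otimes j}\rangle .$$

Then $A_0=1$, and $A_j+\lambda_j$ involves only $\lambda_1,\dots,\lambda_{j-1}$. For a measure $\mu$, let

$$N_j(\mu)^2=\max_{\|T\|_F\le1}\int\langle A_j,T\rangle^2\,d\mu .$$

For symmetric $T$, the derivative of $\langle A_j,T\rangle$ in the direction $b$ is $\langle A_{j-1},T[b]\rangle$. Summing squares over an orthonormal basis, we see that every $K$-regular $\mu$ satisfies

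$$\mathsf{Cov}_\mu(A_j)\preceq K^2N_{j-1}(\mu)^2\,I.\tag{2}$$

**LEMMA 4.** *Let $\mu$ be $K$-regular and $L\ge K$. If $N_j(\mu)\le L^j$ for all $j\le d$, then $\|\lambda_j\|\le(4L)^j$ for all $j\le d$.*

PROOF. First consider the series $\Lambda^*(\theta)=\log\mathsf E_\mu e^{\theta\cdot x}$, with coefficients $\lambda_j^*$ and Appell polynomials $A_j^*$. These polynomials have mean zero for $j\ge1$, so (2) gives $N_j^*(\mu)\le K^j$. By the Cauchy–Schwarz inequality, the $n^a\times n^b$ matrix $B_{ab}=\mathsf E_\mu A_a^*(A_b^*)^T$ has norm at most $K^{a+b}$. Multiplying two generating functions and taking expectations,

$$\Lambda^*(\theta+\theta')-\Lambda^*(\theta)-\Lambda^*(\theta')=\log\Big(1+\sum_{a,b\ge1}\langle\theta^{\otimes a},B_{ab}\,\theta'^{\otimes b}\rangle\Big).$$

Compare the terms of degree $a$ in $\theta$ and $b$ in $\theta'$. On the left we have $\binom{a+b}a$ times an unfolding of $\lambda^*_{a+b}$. On the right we have at most $2^{a+b}$ Kronecker products of the matrices $B$, each of norm at most $K^{a+b}$, with coefficients of absolute value at most 1. The two sides agree as bilinear forms on symmetric tensors, since these are spanned by tensor powers. Hence $\|\lambda_j^*\|\le(2K)^j$ for $j\ge2$. For $j=1$ this follows from the bound on the mean.

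Next, $\Lambda^*-\Lambda=\log\big(1+\sum_{j\ge1}\langle\mathsf E_\mu A_j,\theta^{\otimes j}\rangle\big)$, and $\|\mathsf E_\mu A_j\|_F\le L^j$. Expanding the logarithm gives $\|\lambda_j^*-\lambda_j\|_F\le(2L)^j$. Adding the two bounds proves the lemma. □

**LEMMA 5.** *For all $l,L',\alpha,\beta>0$ there are $d$ and $\gamma>0$ with the following property. Let $\nu,\nu'$ be measures of mass at most 1 on $\mathbf R^l$, under which the $j$th moment of each coordinate has absolute value at most $j!L'^j$ for $j\le d$. If their mixed moments of degrees $0,\dots,d$ agree to within $\gamma$, then $|\int\phi\,d\nu-\int\phi\,d\nu'|\le\beta$ for all $(1/\alpha)$-Lipschitz $\phi:\mathbf R^l\to[0,1]$.*

PROOF. Otherwise, take counterexamples with $d\to\infty$ and $\gamma\to0$. By the moment bounds, along a subsequence both measures converge weakly and in all moments. The limits have equal moments, and their moment generating functions are finite near zero, so they are equal. Weak convergence is uniform over bounded Lipschitz test functions with fixed bounds, which gives a contradiction. □

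PROOF OF THEOREM 2. Let $\eta=p\alpha/100$ and $L=C'K/p$, for a large absolute constant $C'$. Take $d,\gamma$ from Lemma 5 with $L'=16L$ and $\beta=\alpha/(2M)$. Note that $L$ does not depend on $d$.

We have $\mathsf E_F|x|^2\le2K^2n$. So we may move every sample of length more than $K\sqrt{2n/\eta}$ to the origin, and $D$ remains within $2\eta$ of $F$. Write the common part of $D$ and $F$ as

$$\min(D,F)=\sum_i\mu_i'\otimes y_i,\qquad \mu_i'\le p_i\mu_i .$$

The total mass is at least $1-2\eta$, and $\mu_i'$ has mass at least $p_i/2$. Guess the labels $y_i$.

*Step 1: Find a series for each component.* For each $i$ we find $\lambda_1,\dots,\lambda_d$ such that $N_j(\mu_i)\le L^j$ for all $j\le d$.

Suppose $\lambda_1,\dots,\lambda_{j-1}$ have been found. We can then evaluate $Z(x)=A_j(x)+\lambda_j$. By (2), its covariance under $\mu_i$ is at most $\sigma^2I$, where $\sigma=KL^{j-1}$. The normalization of $\mu_i'$ is at most $2\mu_i$. Under it, $Z$ has covariance at most $2\sigma^2I$ and mean within $\sqrt2\sigma$ of $\mathsf E_{\mu_i}Z$.

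Apply Theorem 5 to $Z(x)$, with $x$ drawn from $D$ and weight $p/2$. Guess the right element of the list, symmetrize it and call it $\lambda_j$. Then $\|\mathsf E_{\mu_i}A_j\|_F=O(\sigma/p)$, so $N_j(\mu_i)\le L^j$ if $C'$ is large enough.

Call the resulting series $\Lambda^i$, and write $\lambda_j^i$, $A_j^i$, $N_j^i$ for the associated objects. By Lemma 4, $\|\lambda^i_j\|\le(4L)^j$. It follows that $\|A_j^i(x)\|_F\le n^{O(1)}$ on the support of $D$.

*Step 2: Divide a sample among the series.* Let $P$ be the empirical distribution of a fresh sample of sufficiently large polynomial size. With probability at least $1/2$, two things hold.

First, the parts of $P$ generated by the $\mu_i'$ have total mass at least $1-3\eta$, and the $i$th part has $N_j^i\le2L^j$ for all $j$. This follows from Hoeffding's inequality applied to the entries of $A_j^i(A_j^i)^T$.

Second, $|\mathsf E_P\,\phi(Vx,y)-\mathsf E_D\,\phi(Vx,y)|\le\eta$ for all admissible $\phi$ and all $l\times n$ matrices $V$ with rows of length at most 2. Indeed, $|x|=O(\sqrt n)$, so these functions have an $(\eta/4)$-net in the uniform norm of size $\exp(n^{O(1)})$.

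We look for measures $\nu_1,\dots,\nu_M$ on the sample such that

$$\sum_i\nu_i\otimes y_i\le P,\qquad N_j^i(\nu_i)\le2L^j\quad\text{for all }i,j .$$

These are linear and semidefinite constraints on the weights, so we can find a solution of total mass at least $1-4\eta$. The $\nu_i$ need not resemble the true components. We use only that, for all $V$ and $\phi$ as above,

$$\Big|\mathsf E_F\,\phi(Vx,y)-\sum_i\int\phi(Vx,y_i)\,d\nu_i\Big|\le2\eta+\eta+4\eta=7\eta.\tag{3}$$

*Step 3: Match the moments.* Compute $a_j^i=\int A_j^i\,d\nu_i$. Then $a_0^i\le1$, $\|a_j^i\|_F\le2L^j$, and

$$\int e^{\theta\cdot x}\,d\nu_i=e^{\Lambda^i(\theta)}\sum_{j\ge0}a_j^i(\theta).\tag{4}$$

Put $\theta=tu$ with $|u|\le2$, and let $z=8Lt$. The coefficients of (4), as a series in $t$, are dominated by those of $e^{z/(1-z)}/(1-z)$, and hence by those of $1/(1-2z)$. Thus

$$\Big|\int(u\cdot x)^j\,d\nu_i\Big|\le j!\,(16L)^j\qquad(j\le d).\tag{5}$$

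Let $w_1,\dots,w_l$ be the rows of $W$, and put $\theta=W^T\xi$ in (4). This shows that the moments of $Wx$ under $\nu_i$, up to degree $d$, are fixed polynomials in $a_0^i$ and the numbers

$$\langle T,w_{b_1}\otimes\dots\otimes w_{b_j}\rangle,\qquad T\in\{\lambda_j^i,a_j^i\},\quad 1\le j\le d,\quad b_1,\dots,b_j\le l .$$

Add the numbers $|w_b|^2$ to this list, which has constant length.

Each number in the list is the value of a symmetric tensor on $\mathbf R^{ln}$ at the unit vector $(w_1,\dots,w_l)/\sqrt l$. That tensor is obtained from $T$ (or from the identity matrix) by padding with zeros, symmetrizing and multiplying by $l^{j/2}$. Padding and symmetrizing do not increase the largest norm of an unfolding, so its norm is bounded by a constant.

After rescaling, Theorem 6 therefore gives a matrix $W'$ that matches all these numbers to any desired constant accuracy. We choose the accuracy so that the rows of $W'$ have lengths in $[1/2,2]$, and the moments of $W'x$ and $Wx$ under each $\nu_i$ agree to within $\gamma$. By (5), Lemma 5 applies to each $\nu_i$. With (3), this gives

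$$|\mathsf E_F\,\phi(W'x,y)-\mathsf E_F\,\phi(Wx,y)|\le14\eta+\alpha/2\le\alpha.\qquad\square$$

### 3.3. Scaling

In this section, $F$ is a separable $M$-mixture with all weights at least $p$, and $D$ is a distribution on labeled rays within $\eta_0$ of $\bar F$. Both lemmas hold once the constant $\eta_0$ is small enough and $n$ is large enough.

Dilating a component does not change $\bar F$. So, in any coordinate system, we *normalize* $F$ by requiring $\mathsf E_{\mu_i}|x|^2=n$ for every $i$.

**LEMMA 6.** *Fix $l,\alpha$ and $K_0\ge1$. If $\|u\|_{\mu_i}\le K_0$ for all $i$ and all unit $u$, then the conclusion of Theorem 2 can be achieved for $F$ using samples from $D$.*

PROOF. By Lemma 1(b), $|x|$ has constant variance under $\mu_i$. So its mean is $\sqrt n-O(1)$, and

$$\mu_i\big(\big||x|-\sqrt n\big|>n^{1/4}\big)=o(1/n).\tag{6}$$

Let $\psi(x)=\sqrt n\,x/\max(|x|,\sqrt n/2)$. This is twice the projection onto a ball, so it is 2-Lipschitz, and $|u\cdot\psi(x)|\le2|u\cdot x|$. The image of $\mu_i$ under $\psi$ is therefore $2\sqrt{C_1}K_0$-regular.

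By (6), $\psi(x)=\tilde x$ except with probability $o(1)$, and $\tilde x$ can be computed from the ray. So we can apply Theorem 2, with accuracy $\alpha/2$, to the image of $F$, after guessing the number of components.

Finally, let $V$ have rows of length at most 2. By (6), replacing $V\psi(x)$ by $Vx$ changes the expectation of a test function by at most $o(1)+O(n^{-1/4})\,\mathsf E_F|Vx|=o(1)$. □

**LEMMA 7.** *There are constants $K_0,\varsigma>0$, depending only on $p$ and $R$, and a polynomial-time algorithm that finds, with probability at least $1/2$, an invertible linear map after which*

$$\varsigma\le\max_i\|u\|_{\mu_i}\le K_0\qquad\text{for all unit }u.$$

PROOF. In any coordinates, the following implication holds:

$$\bar F(|u\cdot\tilde x|>t)\le p/2\quad\Longrightarrow\quad\|u\|_{\mu_i}\le8C_1t\ \text{ for all }i.\tag{7}$$

Indeed, under $\mu_i$ we then have $|u\cdot\tilde x|\le t$ with probability at least $1/2$, and $|x|\le2\sqrt n$ with probability at least $3/4$. So $|u\cdot x|\le2t$ with probability at least $1/4$, and Lemma 1(a) applies.

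Set

$$K_0=8C_1\sqrt{8/p},\qquad c=1/(100C_1),\qquad\varsigma=c\sqrt p/32 .$$

Call $\min(D,\bar F)$ the *good* part of $D$ and the rest the *bad* part. We maintain a weight function $\omega$ from rays to $[0,1]$, initially 1, that removes at least as much bad mass as good mass. It therefore removes at most $2\eta_0$ in total. Let $D_\omega$ be the normalization of $\omega D$. It is within $3\eta_0$ of $\bar F$ and can be sampled by rejection.

In each round, apply Theorem 4 to a fresh sample from $D_\omega$. By the VC theorem, a sample of polynomial size estimates the probabilities of all linear subspaces and all quadratic inequalities to within $1/(4n)$.

If a subspace is returned, set $\omega=0$ on it. This removes mass at least $1/(4n)$, all of it bad, and the round ends.

Otherwise, pass to the new coordinates. For a unit vector $u$, the function $(u\cdot\tilde x)^2$ takes values in $[0,n]$, and its superlevel sets are given by quadratic inequalities. Hence

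$$\tfrac12\le\mathsf E_{D_\omega}(u\cdot\tilde x)^2\le2.\tag{8}$$

By Markov's inequality, the hypothesis of (7) holds with $t=\sqrt{8/p}$. So the upper bound $K_0$ holds in these coordinates, and Lemma 6 is available.

Run Lemma 6 polynomially many times with $l=1$ and $\alpha=\min(c/8,p/32)$. Normalize each output to a unit vector $u$, and estimate $D(|u\cdot\tilde x|>c)$ to within $p/16$. *Accept* $u$ if the estimate is at most $p/4$. If no vector is accepted, stop and return the current coordinates.

Suppose some $u$ is accepted. Then (7) gives $\|u\|_{\mu_i}\le0.08$ for all $i$. By (6),

$$\mathsf E_{\bar F}(u\cdot\tilde x)^2\le4(0.08)^2+o(1)\le1/10 .$$

Multiply $\omega$ by $1-(u\cdot\tilde x)^2/n$. By (8), this removes mass at least $1/(4n)$, of which at most $1/(10n)$ is good. The invariant is preserved, and the round ends. Since every round but the last removes mass at least $1/(4n)$, there are at most $n$ rounds.

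It remains to show that we do not stop while $\max_i\|w\|_{\mu_i}<\varsigma$ for some unit $w$. For such a $w$, we have $F(|w\cdot x|>c/8)\le p/16$. Use a test function that is 1 on $[-c/8,c/8]$ and 0 outside $[-c/4,c/4]$. With high probability, some run returns $w'$ with $|w'|\ge1/2$ and $F(|w'\cdot x|>c/4)\le3p/32$. For $u=w'/|w'|$, (6) then gives

$$D(|u\cdot\tilde x|>c)\le3p/32+\eta_0+o(1)\le p/8,$$

so $u$ is accepted. We take enough samples and runs that each round fails with probability at most $1/(2n)$. □

### 3.4. Learning to Constant Accuracy

**THEOREM 7.** *For all $M,R\ge1$ and $\rho\in(0,1)$ there are constants $B$ and $0<\eta_0\le\rho$ with the following property. Given samples from a distribution $D$ within $\eta_0$ of $\bar F$, where $F$ is a separable $M$-mixture, Split$(M,\rho)$ runs in time $n^B$. With probability at least $n^{-B}$, its output has error at most $\rho$ on $F$.*

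PROOF. The label is almost surely a function of $l=M^2$ halfspaces through the origin. To see this, take one separating hyperplane for each pair of components with different labels, and add arbitrary ones as needed. If $n$ is at most a constant, we replace Split by exhaustive empirical error minimization over such functions, on a sample of constant size. So assume that $n$ is large.

We use induction on $M$, the case $M=1$ being trivial. Let $\eta'\le\rho/4$ be the tolerance of Split$(M-1,\rho/4)$. Set $p=\eta'/2$ and take $K_0,\varsigma$ from Lemma 7. Define, in this order,

$$\tau=\Big(\frac{\rho\eta'}{80C_1}\Big)^2,\qquad\sigma=\frac{p\,\varsigma\,\tau^{2M}}{12C_1},\qquad\kappa=\frac{\rho\sigma}{2C_1l},\qquad\alpha=\min\Big(\kappa,\frac p4\Big).$$

Finally, choose $\eta_0\le\rho\eta'/32$ small enough for Lemmas 6 and 7.

*Case 1: Some weight is less than $p$.* Deleting that component changes $F$ by at most $\eta'/2$. So $D$ is within $\eta'$ of the ray distribution of a separable $(M-1)$-mixture. By induction, Step 2 gives error at most $\rho/4+\eta'/2\le\rho$.

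Otherwise, suppose the scaling step succeeds. We work in the resulting coordinates, with $F$ normalized.

*Case 2: $\|w\|_{\mu_i}\ge\sigma$ for all $i$ and all unit $w$.* Write the label as $G(\operatorname{sign}Wx)$, where $W$ has $l$ unit rows. Define

$$\phi(\xi,y)=\begin{cases}\min\big(1,\ \min_a|\xi_a|/\kappa\big)&\text{if }G(\operatorname{sign}\xi)=y,\\0&\text{otherwise.}\end{cases}$$

This function is $(1/\kappa)$-Lipschitz, because it vanishes on the boundary of every orthant. By Lemma 1(a),

$$\mathsf E_F\,\phi(Wx,y)\ge1-lC_1\kappa/\sigma=1-\rho/2 .$$

Lemma 6 gives $W'$ with $\mathsf E_F\,\phi(W'x,y)\ge1-\rho$. So when $G$ is guessed correctly, Step 5 has error at most $\rho$.

*Case 3: $\|w\|_{\mu_i}<\sigma$ for some $i$ and some unit $w$.* Then $F(|w\cdot x|\le2\sigma)\ge3p/4$. Use a test function that is 1 on $[-2\sigma,2\sigma]$ and 0 outside $[-3\sigma,3\sigma]$. Lemma 6 gives $w'$ such that $u=w'/|w'|$ satisfies

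$$F(|u\cdot x|\le6\sigma)\ge p/2 .$$

Some component gives this event probability at least $p/2$. Let $s_j=\|u\|_{\mu_j}$. By Lemmas 1(a) and 7,

$$\min_js_j\le12C_1\sigma/p=\tau^{2M}\varsigma,\qquad\max_js_j\ge\varsigma .$$

Thus one of the $M$ open intervals $(\tau^{2r}\varsigma,\tau^{2r-2}\varsigma)$, $1\le r\le M$, contains no $s_j$. Suppose this $r$ is guessed, and let $t=\tau^{2r-1}\varsigma$. Every component is either *narrow*, with $s_j\le\tau t$, or *wide*, with $s_j\ge t/\tau$. Both kinds occur.

For $g\sim N(0,I/n)$, the variable $\|g\|_{\mu_j}^2$ has mean 1 and variance at most $2K_0^2/n$. So with probability at least $1/2$ we have $1/2\le\|g\|_{\mu_j}\le2$ for all $j$.

If two vectors satisfy $\|a\|_{\mu_j}\le2\tau\|b\|_{\mu_j}$, then

$$\mu_j(|a\cdot x|\ge|b\cdot x|)\le4\tau+C_1\sqrt\tau\le5C_1\sqrt\tau .$$

This follows by comparing both sides with $\sqrt\tau\,\|b\|_{\mu_j}$, using Markov's inequality and Lemma 1(a). Apply it with $(a,b)=(u,tg)$ to a narrow component, and with $(a,b)=(tg,u)$ to a wide one. The sign of $|u\cdot x|-t|g\cdot x|$ is constant in the interior of each of the four cones of Step 4. So for each cone $Q$, some component has $\mu_j(Q)\le5C_1\sqrt\tau$.

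The cones with $F(Q)<\rho/8$ contribute error at most $\rho/2$ in total. In any other cone, the conditional distribution $F_Q$ is within $40C_1\sqrt\tau/\rho=\eta'/2$ of a separable $(M-1)$-mixture. Also, $D_Q$ is within $16\eta_0/\rho\le\eta'/2$ of $\bar F_Q$, and it can be sampled with constant overhead. By induction, with probability $n^{-O(1)}$, the recursive call has error at most $\rho/4+\eta'/2\le\rho/2$ on $F_Q$. The total error is at most $\rho$. □

### 3.5. Proof of Theorem 1

By Lemma 2, we may assume that $D$ is within $\eta$ of $\bar F$ for a separable $M$-mixture $F$, with $M=2^km$. Let $S=S_M$, and define $\rho$ by $4\sqrt\rho=S^{-3/\zeta}$. Take $\eta_0$ and $B$ from Theorem 7, and set

$$h=\Big\lceil\frac{\zeta\ln(16/\epsilon)}{3\ln S}\Big\rceil,\qquad J=2S^h=O(\epsilon^{-\zeta/3}),\qquad q=\frac\epsilon{100J}.$$

Learn creates at most $J$ nodes. For a node $Q$, let $D_+(Q)$ and $D_-(Q)$ be the probabilities of a positive and of a negative example in $Q$. Put

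$$b(Q)=\min(D_+(Q),D_-(Q)),\qquad H(Q)=\sqrt{D_+(Q)D_-(Q)}\ \ge\ b(Q).$$

With $O(q^{-1}\log(J/\delta))$ fresh examples per node, with probability at least $1-\delta/2$, every estimate of a probability $z$ in Step 1 lies in $[z/2-q,\,2z+q]$. In that event:

—a node that is refined has $b(Q)\ge q$;

—a node that stops before depth $h$ has $b(Q)\le8q$;

—a leaf contributes error at most $4b(Q)+4q$.

Let $\Delta=|D-\bar F|$, a measure of total mass at most $2\eta$. Call $Q$ *noisy* if $\Delta(Q)\ge\eta_0\,b(Q)$, counting both labels.

Suppose $Q$ is refined and is not noisy. For each label, the distributions $D$ and $\bar F$ conditioned on $Q$ and that label are within $\Delta(Q)/b(Q)<\eta_0$ of each other. Conditioning $F$ on the convex cone $Q$ and balancing its labels gives another separable $M$-mixture. So Theorem 7 applies to the balanced examples.

We run Split $O(n^B\log(J/\delta))$ times and estimate the error of each output to within $\rho$. With probability at least $1-\delta/(2J)$, the chosen tree has error at most $\rho+\eta_0+2\rho\le4\rho$ on the balanced distribution. Its error rates $e_+$ and $e_-$ on the two labels then satisfy $e_++e_-\le8\rho$. Apply the Cauchy–Schwarz inequality separately to its positive and its negative leaves. This gives

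$$\sum_{Q'\text{ child of }Q}H(Q')\le(\sqrt{e_+}+\sqrt{e_-})\,H(Q)\le4\sqrt\rho\,H(Q).\tag{9}$$

For the analysis, cut each path from the root at its first noisy node. Refinement never increases the sum of $b$ over a partition, so it suffices to bound this sum over the leaves of the pruned tree. There are three kinds of leaves.

—The noisy leaves are disjoint and contribute at most $2\eta/\eta_0$.

—The leaves that stopped before depth $h$ contribute at most $8qJ$.

—The remaining leaves have depth $h$ and no noisy ancestor. By (9), they contribute at most $(4\sqrt\rho)^h\le\epsilon/16$.

The error of the hypothesis is therefore at most

$$4\Big(\frac{2\eta}{\eta_0}+8qJ+\frac\epsilon{16}\Big)+4qJ\le\frac{8\eta}{\eta_0}+\epsilon .$$

A balanced example costs $O(1/q)$ draws from $D$ in expectation, and each draw is tested against $O(h)$ halfspaces. We cap the number of draws at a constant times its expectation bound. By a Chernoff bound, this adds a failure probability that is absorbed by rescaling $\delta$. The total time is

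$$n^{O(1)}Jhq^{-1}\log^2(J/\delta)\le n^C\epsilon^{-1-\zeta}\log^2(2/\delta).\qquad\square$$

## 4. *Discussion*

We have shown that functions of a constant number of halfspaces are learnable in polynomial time under distributions that can have several modes, no mean and a corrupted part. The algorithm recovers neither the halfspaces nor the components. It reproduces low-dimensional marginals, and it relies on the fact that the class of distributions survives polyhedral cuts.

The dependence on $\epsilon$ is nearly optimal, since $\Omega(1/\epsilon)$ examples are needed for one halfspace. The exponent of $n$ comes from an induction and a compactness argument, and we have not estimated it. It would be interesting to know whether it can be made polynomial in $k$ and $m$. Two other questions are whether the factor multiplying $\eta$ can be an absolute constant, and whether an intersection can be learned in this setting by a hypothesis that is itself an intersection.
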